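\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Vs}{\mathscr{V}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\LARGE\bf Objective Perturbation in Recycled ADMM:\\
The Exact Privacy Loss and the Role of the Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Recycled ADMM protects the data of each node by objective perturbation. Its privacy bound, like other bounds for this mechanism, is the sum of a noise term and a curvature term, and the second term shrinks as the penalty parameter grows. We ask whether the true privacy loss shrinks as well. We compute the pure privacy loss of the whole transcript exactly, for every network and every penalty sequence. For logistic regression the curvature term disappears if and only if the noise scale is at most the strong convexity of each local subproblem. Beyond this point a larger penalty gives no additional privacy. Multi-class logistic regression has a similar sharp threshold, which does not grow with the number of classes. We then consider Gaussian noise and show that objective perturbation satisfies Gaussian differential privacy at every penalty. For logistic regression above an explicit threshold, its entire worst-case $(\varepsilon,\delta)$ curve equals that of the Gaussian mechanism. In that range this closes the gap between the known upper and lower bounds, and it does so already for a single centralized computation.
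\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} several parties train a classifier with the alternating direction method of multipliers (ADMM), each of them repeatedly solves a local problem and sends the solution to its neighbors. These messages can be made differentially private \cite{dmns} by adding a random linear term to every local problem \cite{zhu,madmm}. This technique is known as objective perturbation \cite{cm,cms}.

Zhang, Khalili and Liu \cite{radmm} reduce its cost in two ways. Every second iteration of their algorithm reuses earlier results and does not read the data. In addition, the penalty parameter may grow over time. Their privacy bound charges each remaining iteration for two things: the shift that one record causes in the noise, and the change that it causes in the curvature of the local problem. The second charge decreases with the penalty, so their growing-penalty algorithm has a better bound than their fixed-penalty algorithm. It is natural to ask whether it is actually more private.

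The curvature term has a long history. Chaudhuri and Monteleoni \cite{cm} introduced objective perturbation for logistic regression without it. Their argument omitted a Jacobian determinant, and Chaudhuri et al.\ \cite{cms} repaired it by reserving part of the privacy budget. Kifer et al.\ \cite{kst} reduced this reserve and introduced Gaussian noise, and Awan and Slavkovi\'c \cite{awan} tuned the division of the budget. For Gaussian noise the best analysis known to us is that of Redberg et al.\ \cite{rkw}; see also Dwork et al.\ \cite{dtz}. It retains a curvature term and replaces the normal privacy loss of the Gaussian mechanism by a half-normal one. The Gaussian mechanism itself serves in \cite{rkw} as a lower bound. Watkins and Arora \cite{wa} use the same two-term decomposition for gradient descent on a perturbed objective. Gopi et al.\ \cite{gll} do obtain the Gaussian privacy curve, but for a different mechanism that requires sampling from a Gibbs distribution.

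In this paper we show that the two charges need not be added. A record has its largest gradient when it is badly misclassified, and there the logistic loss is almost linear. This leads to the following results.
\begin{itemize}
\item We find the exact pure privacy loss of the algorithm of \cite{radmm} (Theorem \ref{thm:pure}). For logistic regression it stops depending on the penalty at a sharp threshold. The same threshold tells when the uncorrected algorithm of \cite{cm} is private as originally claimed.
\item We remove the curvature term for all log-linear models with bounded features, whatever the rank of their Hessians (Theorem \ref{thm:multi}).
\item We prove Gaussian differential privacy for objective perturbation with Gaussian noise (Theorem \ref{thm:gauss}). For logistic regression above a threshold, the guarantee is that of the Gaussian mechanism and is exact for every $\varepsilon$ (Theorem \ref{thm:sharp}). Here a pointwise bound on the density ratio is no longer enough, and we prove a convex-order inequality instead.
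\end{itemize}

Section \ref{sec:pre} describes the problem and the algorithm. Sections \ref{sec:pure} and \ref{sec:gauss} analyze pure and approximate privacy, respectively. Section \ref{sec:disc} discusses consequences and open questions, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

There are $N\ge2$ nodes on a connected undirected graph. Node $i$ has neighbor set $\Vs_i$, degree $V_i$, and a dataset $D_i$ of $B_i$ labeled examples $(x,y)$ with $x\in\mathbb{R}^d$, $\|x\|\le1$ and $y=\pm1$. All norms are Euclidean. An example matters only through $z=yx$, which we call a record. The nodes minimize $\sum_iO(f,D_i)$, where
\[
O(f,D_i)=w_i\sum_{z\in D_i}\Ls(z^Tf)+\frac{\rho}{N}R(f),\qquad w_i=\frac{C}{B_i},
\]
and $C,\rho>0$ are constants. We write $p=-\Ls'$.

\textbf{\textit{Assumption 1:}} $\Ls$ is twice continuously differentiable, with $0\le p\le1$ and $0\le\Ls''\le c_1$. As $t\to-\infty$, $p(t)\to1$ and $\Ls''(t)\to0$.

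\textbf{\textit{Assumption 2:}} $R$ is twice continuously differentiable and $\nabla^2R\succeq I$.

Unlike \cite{radmm}, we require the loss to be nonincreasing, as is usual in classification, and we normalize its limiting slope. The logistic loss $\Ls(t)=\log(1+e^{-t})$ has $p(t)=1/(1+e^t)$ and $\Ls''=p(1-p)$.

\subsection{Differential Privacy \cite{dmns,drs}}

Two datasets $D,\hat D$ are \emph{neighbors at node $i$} if they differ in one record of $D_i$. The record $z=0$ contributes only a constant, so we call a change between $z$ and $0$ a \emph{deletion}. Let $P_D$ be the law of the transcript, which consists of the iterates of all nodes at all times.

\begin{definition}
The privacy loss $\beta_i^*$ of node $i$ is the least $\beta$ such that $P_D(S)\le e^\beta P_{\hat D}(S)$ for all events $S$ and all neighbors at node $i$. The transcript is $(\varepsilon,\delta)$-differentially private for node $i$ if $P_D(S)\le e^\varepsilon P_{\hat D}(S)+\delta$ for all such $S,D,\hat D$.
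\end{definition}

Thus the algorithm is $\beta$-differentially private in the sense of \cite{radmm} exactly when $\beta\ge\max_i\beta_i^*$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

\begin{definition}
A mechanism satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) if $\E_D\chi\le\Phi(\Phi^{-1}(\E_{\hat D}\chi)+\mu)$ for all neighbors and every measurable function $\chi$ of the output with values in $[0,1]$.
\end{definition}

We use two results of Dong et al.\ \cite{drs}. First, $\mu$-GDP is equivalent to $(\varepsilon,\delta_\mu(\varepsilon))$-differential privacy for all $\varepsilon\ge0$, where
\[
\delta_\mu(\varepsilon)=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).
\]
This is the exact curve of two normal laws with identity covariance whose means are at distance $\mu$. Second, if the $k$-th step of a procedure is $\mu_k$-GDP given any earlier outputs, then the whole procedure is $(\sum_k\mu_k^2)^{1/2}$-GDP.

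\subsection{Private MR-ADMM \cite{radmm}}

Let $\eta_i(k)>0$ be the penalty of node $i$ in iterations $2k-1$ and $2k$, and let $\gamma\ge0$. These parameters are fixed in advance. The initial points $f_i(0)$ are independent of the data, and $\lambda_i(0)=0$. For $k=1,\dots,K$,
\begin{align}
f_i(2k-1)&=\operatorname*{argmin}_f\ \{J_{i,k}(f)+\epsilon_i(k)^Tf\},\label{eq:odd}\\
\lambda_i(2k)&=\lambda_i(2k-2)+\frac{\eta_i(k)}2\sum_{j\in\Vs_i}\big(f_i(2k-1)-f_j(2k-1)\big),\label{eq:dual}\\
f_i(2k)&=f_i(2k-1)+\frac{\eta_i(k)}{2\eta_i(k)V_i+\gamma}\sum_{j\in\Vs_i}\big(2f_j(2k-1)-f_i(2k-2)-f_j(2k-2)\big),\label{eq:even}
\end{align}
where
\begin{align}
J_{i,k}(f)&=O(f,D_i)+\eta_i(k)V_i\|f\|^2+h_i(k)^Tf,\nonumber\\
h_i(k)&=2\lambda_i(2k-2)-\eta_i(k)\sum_{j\in\Vs_i}\big(f_i(2k-2)+f_j(2k-2)\big).\label{eq:h}
\end{align}
This is Algorithm 3 of \cite{radmm}, with the penalty expanded and the optimality condition of \eqref{eq:odd} substituted into the recycled step. R-ADMM is the case of a constant penalty. The noise vectors are independent, and $\epsilon_i(k)$ has density proportional to $\exp(-\alpha_i(k)\|\epsilon\|)$.

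The function $J_{i,k}$ is strongly convex with modulus
\[
m_i(k)=\frac\rho N+2\eta_i(k)V_i .
\]
For nondecreasing penalties with $m_i(1)>2c_1w_i$, the bound of \cite[Theorem V.1]{radmm} is the maximum over $i$ of
\begin{equation}\label{eq:old}
\sum_{k=1}^K2w_i\Big(\alpha_i(k)+\frac{1.4c_1}{m_i(k)}\Big).
\end{equation}

\section{Pure Privacy Analysis}\label{sec:pure}

\subsection{Main idea}

We start from the change of variables used in \cite{cms,radmm}.

\begin{lemma}\label{lem:density}
Given the transcript up to time $2k-2$, the vectors $f_i(2k-1)$ are independent across nodes. If $\epsilon_i(k)$ has an even density $\nu$, then $f_i(2k-1)$ has density $\nu(\nabla J_{i,k}(f))\det\nabla^2J_{i,k}(f)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:pure}.\end{proof}

A record enters the first factor through $p(t)$ and the second through $\Ls''(t)$, at the same margin $t=z^Tf$. Redberg and Wang \cite{rw} keep this dependence in their per-instance privacy reports. Worst-case bounds such as \eqref{eq:old} maximize the two factors separately. We maximize their product.

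For the matching lower bound, the worst case must be reachable in all iterations at once. The network makes this possible, since a noisy message from one neighbor can move $h_i(k)$ to any value.

\textbf{\textit{Assumption 3:}} $R(f)=\frac12\|f\|^2$, $d\ge2$, and the joint law of the initial points has full support (for example, it is Gaussian).

This assumption is used only for lower bounds.

\subsection{Binary classification}

\begin{theorem}[\textbf{Exact Privacy Loss}]\label{thm:pure}
Under Assumptions 1 and 2,
\[
\beta_i^*\le\sum_{k=1}^K\big(w_i\alpha_i(k)+\psi_i(k)\big),\qquad
\psi_i(k)=\sup_{t\in\mathbb{R}}\Big\{w_i\alpha_i(k)p(t)+\log\Big(1+\frac{w_i\Ls''(t)}{m_i(k)}\Big)\Big\}.
\]
If Assumption 3 also holds, this is an equality.
\end{theorem}
\begin{proof}See Appendix \ref{app:pure}.\end{proof}

Letting $t\to-\infty$ shows that $\psi_i(k)\ge w_i\alpha_i(k)$. Curvature costs nothing precisely when equality holds here.

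\begin{corollary}\label{cor:threshold}
Suppose Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] For the logistic loss,
\[
\beta_i^*=2w_i\sum_{k=1}^K\alpha_i(k)\quad\text{if and only if}\quad\alpha_i(k)m_i(k)\ge1\ \text{ for all }k.
\]
\item[(b)] For a general loss, some finite penalties give $\beta_i^*=2w_i\sum_k\alpha_i(k)$ if and only if $\Ls''\le\kappa(1-p)$ for a finite $\kappa$. In that case $\alpha_i(k)m_i(k)\ge\kappa$ for all $k$ suffices.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

The same argument applies to the original centralized algorithm of \cite{cm}.

\begin{corollary}\label{cor:cm}
For the logistic loss, release the minimizer of $\frac1n\sum_{l=1}^n\Ls(z_l^Tf)+\frac\lambda2\|f\|^2+\frac1nb^Tf$, where $b$ has density proportional to $e^{-\varepsilon\|b\|/2}$. This is $\varepsilon$-differentially private whenever $n\lambda\ge2/\varepsilon$. If $d\ge2$ and $n\lambda$ is held at any positive value below $2/\varepsilon$, then it is not $\varepsilon$-differentially private once $n$ is large enough.
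\end{corollary}
\begin{proof}See Appendix \ref{app:cor}.\end{proof}

\subsection{Multi-class and structured prediction}

Now replace $\Ls(z^Tf)$ by the loss of a log-linear model with a finite label set and feature map $\varphi$,
\begin{equation}\label{eq:loglin}
\ell(f;x,y)=\log\sum_{y'}\exp\big(f^T(\varphi(x,y')-\varphi(x,y))\big),\qquad
\|\varphi(x,y')-\varphi(x,y)\|\le\Lambda .
\end{equation}
This includes conditional random fields, whose Hessians can have full rank. Multi-class logistic regression is the case $\varphi(x,y)=e_y\otimes x$, with $\Lambda=\sqrt2$.

\begin{theorem}\label{thm:multi}
For the loss \eqref{eq:loglin} under Assumption 2, if $\alpha_i(k)m_i(k)\ge2\Lambda$ for all $k$, then $\beta_i^*\le2\Lambda w_i\sum_k\alpha_i(k)$. For multi-class logistic regression with at least three classes, under Assumption 3,
\[
\beta_i^*=2\sqrt2\,w_i\sum_{k=1}^K\alpha_i(k)\quad\text{if and only if}\quad\alpha_i(k)m_i(k)\ge2\sqrt2\ \text{ for all }k.
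\]
\end{theorem}
\begin{proof}See Appendix \ref{app:multi}.\end{proof}

\section{Approximate Privacy Analysis}\label{sec:gauss}

We return to binary classification. Until Section \ref{sec:original} the noise is $\epsilon_i(k)\sim\mathcal N(0,\sigma_i(k)^2I)$.

\subsection{Main idea}

The density ratio is now unbounded, and we need to control its distribution. The difficulty is that the gradient of a record is evaluated at the output and therefore depends on the noise. Bounding this dependence pointwise produces the half-normal variable of \cite{rkw}.

Instead we raise the weight of the record continuously from $0$ to $w_i$. After conditioning on the noise orthogonal to the record, the derivative of the log-density is a multiple of $u(Z)Z-u'(Z)$. Here $Z$ is standard normal and $u$ is monotone. The first term comes from the noise density and the second from the Jacobian, and their means cancel. The next lemma shows that the whole expression is dominated by $Z$ in convex order.

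\begin{lemma}\label{lem:order}
Let $u:\mathbb{R}\to[0,1]$ be continuously differentiable and nonincreasing, and put $r=-u'$. Suppose that one of the following holds on all of $\mathbb{R}$:
\[
\text{(a)}\ \ r\le\sqrt{2/\pi}\,(1-u);\qquad\qquad
\text{(b)}\ \ 0<u<1\ \text{ and }\ r\le\tfrac32u(1-u).
\]
Let $Z\sim\mathcal N(0,1)$ and $Y=u(Z)Z+r(Z)$. Then $\E(\pm Y-c)_+\le\E(Z-c)_+$ for every $c\in\mathbb{R}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:order}.\end{proof}

We integrate this inequality by bounding the derivative of $\Phi^{-1}$ of a probability, a device familiar from Gaussian isoperimetry \cite{bl}.

\subsection{Gaussian noise}

\begin{theorem}\label{thm:gauss}
Under Assumptions 1 and 2, the transcript is $\mu_i$-GDP for node $i$, where
\begin{equation}\label{eq:mu}
\mu_i=2w_i\Big(\sum_{k=1}^K\frac{\Gamma_i(k)^2}{\sigma_i(k)^2}\Big)^{1/2},\qquad
\Gamma_i(k)=\sup_{t\in\mathbb{R}}\Big\{p(t)+\sqrt{\frac\pi2}\,\frac{\sigma_i(k)}{m_i(k)}\Ls''(t)\Big\}.
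\end{equation}
For the logistic loss, $\Gamma_i(k)$ may be replaced by $1$ whenever $\sigma_i(k)\le\frac32m_i(k)$. If neighbors are restricted to deletions, the factor $2$ in \eqref{eq:mu} may be dropped.
\end{theorem}
\begin{proof}See Appendix \ref{app:gauss}.\end{proof}

The proof treats a single perturbed minimization first, so it also covers the centralized mechanism. Consider one deletion and put $\mu=w/\sigma$. The analysis of \cite{rkw} bounds the privacy loss by
\[
\frac{\mu^2}2+\mu|Z|-\log\Big(1-\frac{wc_1}m\Big).
\]
For logistic regression with $\sigma\le\frac32m$, Theorem \ref{thm:gauss} gives the curve of the privacy loss $\mu^2/2+\mu Z$. The mean of the former is of first order in $w$, while the mean of the latter is of second order. This matters in an iterative algorithm, because the means add over iterations.

The next theorem shows that no point of the resulting curve can be improved under Assumptions 1 and 2. It also shows that a threshold is necessary.

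\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let Assumption 1 hold and $d\ge2$. Fix the network, its parameters and a node $i$, and put $\mu=2w_i(\sum_k\sigma_i(k)^{-2})^{1/2}$. For every $\varepsilon\ge0$ and $\delta<\delta_\mu(\varepsilon)$ there is a point $f^\circ$ with the following property. If $R(f)=\frac12\|f-f^\circ\|^2$ and all nodes start at $f^\circ$, then the transcript is not $(\varepsilon,\delta)$-differentially private for node $i$.
\item[(b)] Consider one perturbed minimization of $\frac m2\|f\|^2+h^Tf+w\Ls(z^Tf)$, with logistic loss, $\|z\|=1$ and $\sigma\ge4m$. For a suitable $h$ and all small $w>0$, it is not $(w/\sigma)$-GDP under deletion of $z$. If $\sigma/m$ exceeds a larger absolute constant, the same is true of $(2w/\sigma)$-GDP.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\subsection{The original noise}\label{sec:original}

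The noise of \cite{radmm} is a scale mixture of Gaussians, a fact used in Bayesian regression \cite{kyung}. Its approximate privacy as additive noise is studied in \cite{jky}. Theorem \ref{thm:gauss} gives a guarantee for its use in objective perturbation, with no change to the algorithm.

\begin{corollary}\label{cor:mix}
Let Assumptions 1 and 2 hold, let $d\ge2$, and use the noise of Section \ref{sec:pre}. Define $\mu_i$ by \eqref{eq:mu}, where the $\sigma_i(k)^2$ are independent gamma variables with shape $(d+1)/2$ and scale $2/\alpha_i(k)^2$. Then the transcript is $(\varepsilon,\E\,\delta_{\mu_i}(\varepsilon))$-differentially private for node $i$ for every $\varepsilon\ge0$, and
\[
\E\mu_i^2\le\sum_{k=1}^K4w_i^2\Big(\frac{\alpha_i(k)}{\sqrt{d-1}}+\sqrt{\frac\pi2}\,\frac{c_1}{m_i(k)}\Big)^2 .
\]
\end{corollary}
\begin{proof}See Appendix \ref{app:gauss}.\end{proof}

In contrast to \eqref{eq:old}, both terms now accumulate in squares, and the noise term is divided by $\sqrt{d-1}$.

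\section{Discussion}\label{sec:disc}

\subsection{Role of the penalty parameter}

The private R-ADMM and MR-ADMM experiments of \cite{radmm} use the logistic loss with $\alpha\ge0.5$ and $\eta\ge1$. Hence $\alpha_i(k)m_i(k)\ge1$ on any connected network. Under Assumption 3, the two algorithms therefore have exactly the same pure privacy loss in those settings. The stabilizing effect of a growing penalty, which is also reported in \cite{radmm}, is a separate benefit and is not affected by our results.

The conclusion depends on the loss. A smoothed hinge loss that is exactly linear for very negative margins fails the condition of Corollary \ref{cor:threshold}(b). Indeed, $(1-p)'\le\kappa(1-p)$ and Gr\"onwall's inequality would force $p\equiv1$. Such a loss pays for curvature at every finite penalty. The smoothing $s\log(1+e^{(1-t)/s})$ pays nothing once $\alpha m\ge1/s$, and it is within $s\log2$ of the hinge loss.

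\subsection{Comparison with output perturbation}

Let $J$ be a local objective with modulus $m$ and minimizer $f^\star$. Output perturbation releases $f^\star+\epsilon/m$. Its standard guarantee, based on the sensitivity $2w/m$, is privacy loss $2w\alpha$, or $(2w/\sigma)$-GDP for Gaussian noise. For logistic regression above our thresholds, objective perturbation has the same guarantee with the same $\epsilon$. Its output $f$ satisfies $\nabla J(f)=-\epsilon$, so strong convexity gives
\[
J(f)-J(f^\star)\le\frac{\|\epsilon\|^2}{2m}\le J(f^\star+\epsilon/m)-J(f^\star).
\]
It is thus at least as accurate on every dataset and for every realization of the noise.

\subsection{Open questions}

The thresholds for pure privacy are sharp, but we have not determined the best constant for Gaussian noise. For deletions it lies between $3/2$ and $4$. We do not claim that \eqref{eq:mu} is tight when $\Gamma_i(k)>1$, or that Corollary \ref{cor:mix} is tight. The Gaussian analysis uses the fixed direction of each record's gradient and does not cover the multi-class case. Finally, our upper bounds hold conditionally on penalties drawn at random independently of the data, but our lower bounds assume fixed penalties.

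\section{Conclusion}\label{sec:conc}

We determined the exact pure privacy loss of private Recycled ADMM. For logistic and log-linear models, the curvature of a record is paid for by the slack in its gradient bound once the local problem is sufficiently strongly convex. For binary logistic regression the same is true of the whole privacy curve under Gaussian noise. Above these thresholds the noise can be calibrated as for a linear query, and the penalty can be chosen for accuracy alone.

\begin{thebibliography}{99}
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{zhu} T. Zhang and Q. Zhu, ``Dynamic differential privacy for ADMM-based distributed classification learning,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 12, 2017.
\bibitem{madmm} X. Zhang, M. M. Khalili, and M. Liu, ``Improving the privacy and accuracy of ADMM-based distributed algorithms,'' in \emph{ICML}, 2018.
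\bibitem{cm} K. Chaudhuri and C. Monteleoni, ``Privacy-preserving logistic regression,'' in \emph{NIPS}, 2008.
\bibitem{cms} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
\bibitem{radmm} X. Zhang, M. M. Khalili, and M. Liu, ``Recycled ADMM: Improving the privacy and accuracy of distributed algorithms,'' arXiv:1910.04581, 2019.
\bibitem{kst} D. Kifer, A. Smith, and A. Thakurta, ``Private convex empirical risk minimization and high-dimensional regression,'' in \emph{COLT}, 2012.
\bibitem{awan} J. Awan and A. Slavkovi\'c, ``Structure and sensitivity in differential privacy: Comparing $K$-norm mechanisms,'' arXiv:1801.09236, 2018.
\bibitem{rkw} R. Redberg, A. Koskela, and Y.-X. Wang, ``Improving the privacy and practicality of objective perturbation for differentially private linear learners,'' in \emph{NeurIPS}, 2023, arXiv:2401.00583.
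\bibitem{dtz} C. Dwork, P. Tankala, and L. Zhang, ``Differentially private learning beyond the classical dimensionality regime,'' arXiv:2411.13682, 2024.
\bibitem{wa} A. Watkins and R. Arora, ``Differential privacy of gradient descent on perturbed objectives,'' arXiv:2610.02716, 2026.
\bibitem{gll} S. Gopi, Y. T. Lee, and D. Liu, ``Private convex optimization via exponential mechanism,'' in \emph{COLT}, 2022.
\bibitem{drs} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' \emph{J. Roy. Statist. Soc. B}, vol. 84, 2022.
\bibitem{rw} R. Redberg and Y.-X. Wang, ``Privately publishable per-instance privacy,'' in \emph{NeurIPS}, 2021.
\bibitem{bl} D. Bakry and M. Ledoux, ``L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator,'' \emph{Invent. Math.}, vol. 123, 1996.
\bibitem{kyung} M. Kyung, J. Gill, M. Ghosh, and G. Casella, ``Penalized regression, standard errors, and Bayesian lassos,'' \emph{Bayesian Anal.}, vol. 5, 2010.
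\bibitem{jky} M. Joseph, A. Kulesza, and A. Yu, ``Approximate differential privacy of the $\ell_2$ mechanism,'' in \emph{ICML}, 2025.
\end{thebibliography}

\appendices

\section{Proofs of Lemma \ref{lem:density} and Theorem \ref{thm:pure}}\label{app:pure}

We drop the indices $i,k$ when discussing one update.

\emph{The density.} By \eqref{eq:dual} and \eqref{eq:h}, the earlier transcript determines $h$. The function $J$ is twice continuously differentiable with $\nabla^2J\succeq mI$, so $\nabla J$ is a $C^1$ diffeomorphism. The output solves $\nabla J(f)=-\epsilon$. Lemma \ref{lem:density} follows by change of variables and independence of the noise vectors.

By \eqref{eq:even}, the transcript is a data-independent function of the initial points and the odd iterates. Let $D$ and $\hat D$ have records $z$ and $\hat z$ at the position where they differ, and let $J,\hat J$ be the corresponding objectives. The densities of the other nodes cancel. The log-likelihood ratio of the transcript is therefore the sum over $k$ of
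\begin{equation}\label{eq:ratio}
\Delta=\alpha\big(\|\nabla\hat J(f)\|-\|\nabla J(f)\|\big)+\log\frac{\det\nabla^2J(f)}{\det\nabla^2\hat J(f)},\qquad f=f_i(2k-1).
\end{equation}

\emph{Upper bound.} Put $t=z^Tf$ and $\hat t=\hat z^Tf$. The first term of \eqref{eq:ratio} is at most
\[
w\alpha\|p(t)z-p(\hat t)\hat z\|\le w\alpha(p(t)+1).
\]
Let $H\succeq mI$ be the Hessian at $f$ with the differing record omitted. Then $\det\nabla^2\hat J\ge\det H$, and
\[
\det\nabla^2J=\big(1+w\Ls''(t)z^TH^{-1}z\big)\det H\le\big(1+w\Ls''(t)/m\big)\det H .
\]
Hence $\Delta\le w\alpha+\psi$. Summing over $k$ proves the bound.

\emph{Lower bound.} Under Assumption 3, the initial points and odd iterates have a joint law with full support. The sum of the terms \eqref{eq:ratio} is a continuous function of them. Its value at any point is therefore a lower bound on $\beta_i^*$.

Take linearly independent unit vectors $z,\hat z$, and let all other records of node $i$ be $0$. Given real numbers $t_1,\dots,t_K,\hat t$, choose $f_i(2k-1)$ with
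\[
z^Tf_i(2k-1)=t_k,\qquad \hat z^Tf_i(2k-1)=\hat t .
\]
Fix $j\in\Vs_i$. The vector $h_i(1)$ is affine in $f_j(0)$ with coefficient $-\eta_i(1)$. For $k\ge2$, the vector $f_j(2k-3)$ enters $2\lambda_i(2k-2)$ with coefficient $-\eta_i(k-1)$. By \eqref{eq:even}, it enters every $f_l(2k-2)$ with a nonnegative scalar coefficient. By \eqref{eq:h}, it thus enters $h_i(k)$ with a strictly negative scalar coefficient. It does not enter $h_i(1),\dots,h_i(k-1)$.

Fix all remaining coordinates arbitrarily. We can then choose $f_j(0),f_j(1),f_j(3),\dots,f_j(2K-3)$ in turn so that $\nabla J_{i,k}(f_i(2k-1))=0$ for every $k$. At this transcript the $k$-th term is
\begin{equation}\label{eq:witness}
\Delta=w\alpha\|p(t_k)z-p(\hat t)\hat z\|+\log\frac{1+w\Ls''(t_k)/m}{1+w\Ls''(\hat t)/m}.
\end{equation}
Let $\hat t\to-\infty$ and then $\hat z\to-z$, which is possible because $d\ge2$. The limit is $w\alpha(p(t_k)+1)+\log(1+w\Ls''(t_k)/m)$. Taking the supremum over each $t_k$ proves equality.\hfill$\square$

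\section{Proofs of Corollaries \ref{cor:threshold} and \ref{cor:cm}}\label{app:cor}

\emph{Corollary \ref{cor:threshold}.} Since $\psi\ge w\alpha$ in every update, it suffices to decide when $\psi=w\alpha$. For the logistic loss,
\[
\psi=\max_{0\le p\le1}\big\{w\alpha p+\log(1+wp(1-p)/m)\big\}.
\]
The function in braces is concave. At $p=1$ it has value $w\alpha$ and derivative $w(\alpha-1/m)$. Its maximum is therefore $w\alpha$ if and only if $\alpha m\ge1$, which proves (a).

If $\Ls''\le\kappa(1-p)$ and $\alpha m\ge\kappa$, then $\log(1+w\Ls''/m)\le w\alpha(1-p)$, so $\psi=w\alpha$. Conversely, $\psi=w\alpha$ implies
\[
w\Ls''/m\le e^{w\alpha(1-p)}-1\le(e^{w\alpha}-1)(1-p)
\]
by convexity of the exponential. This proves (b).

\emph{Corollary \ref{cor:cm}.} After multiplication by $n$, the problem is a single update with $w=1$, $m=n\lambda$, $\alpha=\varepsilon/2$ and $h=0$. If $\alpha m\ge1$, the upper bound above gives $\Delta\le2\alpha=\varepsilon$.

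Suppose $\alpha m<1$, with $\alpha$ and $m$ fixed. By \eqref{eq:witness} and part (a), there are $z,\hat z,f,h$ for which $\frac m2\|f\|^2+h^Tf+\Ls(z^Tf)$ and its neighbor give $\Delta>\varepsilon$. Replace the term $h^Tf$ by $n-1$ records equal to $-2h/(n-1)$, which have norm at most $1$ for large $n$. Since $p(0)=1/2$, their total gradient at $f$ tends to $h$. Their total Hessian is $O(1/n)$. Hence $\Delta>\varepsilon$ at $f$ for all large $n$, and by continuity also on an open set around $f$.\hfill$\square$

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

Lemma \ref{lem:density} and \eqref{eq:ratio} hold unchanged. The gradient and Hessian of $\ell$ are the mean and covariance of $\varphi(x,y')-\varphi(x,y)$ when $y'$ is drawn from the model. Thus
\[
\operatorname{tr}\nabla^2\ell\le\Lambda^2-\|\nabla\ell\|^2\le2\Lambda(\Lambda-\|\nabla\ell\|).
\]
Let $H$ be as in Appendix \ref{app:pure}. Since $\log\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$, the condition $\alpha m\ge2\Lambda$ gives
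\[
\log\frac{\det(H+w\nabla^2\ell)}{\det H}\le\frac wm\operatorname{tr}\nabla^2\ell\le w\alpha(\Lambda-\|\nabla\ell\|).
\]
The first term of \eqref{eq:ratio} is at most $w\alpha(\|\nabla\ell\|+\Lambda)$, and $\det\nabla^2\hat J\ge\det H$. Hence $\Delta\le2\Lambda w\alpha$.

For the lower bound take the examples $(x,1)$ and $(\hat x,1)$, with $x,\hat x$ linearly independent unit vectors, and set all other features to $0$. The class scores at $x$ and at $\hat x$ can be prescribed independently. In update $k$, let the class probabilities tend to $(0,1-\tau,\tau,0,\dots)$ at $x$ and to $(0,1,0,\dots)$ at $\hat x$, where $\tau=\tau_k\in[0,1)$. Choose the messages of a neighbor as in Appendix \ref{app:pure}, so that $\nabla J(f)=0$. Finally let $\hat x\to-x$.

The difference of the two loss gradients tends to $(-2,2-\tau,\tau,0,\dots)\otimes x$, whose norm is at least $(4-\tau)/\sqrt2$. The loss Hessian at $\hat x$ tends to $0$. The one at $x$ tends to a matrix of rank at most one and trace $2\tau(1-\tau)$. The limit of $\Delta$ is therefore at least
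\[
2\sqrt2\,w\alpha-\frac{w\alpha\tau}{\sqrt2}+\log\Big(1+\frac{2w\tau(1-\tau)}m\Big).
\]
At $\tau=0$ this equals $2\sqrt2\,w\alpha$. If $\alpha m<2\sqrt2$, it is strictly larger for small $\tau>0$. Summing over $k$ completes the proof.\hfill$\square$

\section{Proof of Lemma \ref{lem:order}}\label{app:order}

From here on $x$ denotes a real variable. Write $Y(x)=u(x)x+r(x)$. We have
\begin{equation}\label{eq:stein}
Y\phi=-(u\phi)',\qquad \E(Z-c)_+=\phi(c)-c\bar\Phi(c).
\end{equation}
In particular $\E Y=0$. Any centered variable $S$ satisfies $\E(S+c)_+=c+\E(-S-c)_+$, so it suffices to treat both signs for $c\ge0$. By continuity we may take $c>0$. The claim for $-Y$ follows from $-Y(x)\le(-x)_+$. For $+Y$ we use
\begin{equation}\label{eq:split}
Y-c=u\,(x-c)+r-c(1-u).
\end{equation}

\subsection*{Case (a)}

Let $G(x)=\int_x^\infty(s-c)_+\phi(s)\,ds$ and $a=(1-c\sqrt{\pi/2})_+$. For $x\ge0$ we have $\bar\Phi(x)\le\sqrt{\pi/2}\,\phi(x)$. Since $G\ge0$ and $G\ge\phi-c\bar\Phi$, it follows that $G(x)\ge a\phi(x)$. For $x<0$ the same bound holds, because $G(x)\ge G(0)\ge a\phi(0)$.

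By \eqref{eq:split} and (a), $(Y-c)_+\le u\,(x-c)_++ar$. Therefore
\[
(Y-c)_+\phi\le u\,(x-c)_+\phi+rG=-(uG)'.
\]
Integration gives $\E(Y-c)_+\le G(-\infty)=\E(Z-c)_+$.

\subsection*{Case (b)}

Put $\theta=3/2$. If $c\ge\theta$, then $r\le c(1-u)$, and \eqref{eq:split} gives $(Y-c)_+\le(x-c)_+$. Assume from now on that $0<c<\theta$, and define
\[
T=\frac\theta c>1,\qquad g(y)=\int_y^1\min\{T,1/s\}\,ds\quad(0\le y\le1).
\]

\emph{Step 1: the region $x\le c$.} Let $\zeta=c-x\ge0$ and $A=1-c/(\theta u)$. Since $r/(\theta u(1-u))\le1$,
\[
Y-c=r-c(1-u)-u\zeta\le r\Big(A-\frac\zeta{\theta(1-u)}\Big).
\]
This is nonpositive if $A\le0$. If $A>0$, then
\[
Ac\,\theta(1-u)=(1-u)\,c\Big(\theta-\frac cu\Big)\le\frac{\theta^2u(1-u)}4\le1,
\]
so $Y-c\le rA(1-c\zeta)\le rAe^{-c\zeta}$. Also $\phi(x)\le\phi(c)e^{c\zeta}$. In both cases $(Y-c)_+\phi(x)\le\phi(c)\,rA_+$. Now $A_+=1-\frac c\theta\min\{T,1/u\}$ and $r=-u'$, so
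\begin{equation}\label{eq:left}
\int_{-\infty}^c(Y-c)_+\phi\,dx\le\phi(c)\Big(1-u(c)-\frac c\theta\,g(u(c))\Big).
\end{equation}

\emph{Step 2: reduction on the region $x\ge c$.} Here $Y\ge0$, so $X=1-Y/c$ is at most $1$. By \eqref{eq:stein},
\begin{equation}\label{eq:right}
\int_c^\infty(Y-c)_+\phi\,dx=u(c)\phi(c)-c\bar\Phi(c)+c\int_c^\infty X_+\phi\,dx .
\end{equation}
Adding \eqref{eq:left} and \eqref{eq:right}, we see that it remains to prove
\begin{equation}\label{eq:goal}
\int_c^\infty X_+\phi\,dx\le\frac{\phi(c)}\theta\,g(u(c)).
\end{equation}
Define
\[
M(x)=g(u)-\frac r\theta\min\{T,1/u\},\qquad Q(x)=\theta(x-c)-\frac{x^2-c^2}2 .
\]
The derivative of $e^{-\theta(x-c)}g(u(x))$ is $-\theta e^{-\theta(x-c)}M(x)$, and $g$ is bounded. Hence the right side of \eqref{eq:goal} equals
\[
\phi(c)\int_c^\infty e^{-\theta(x-c)}M\,dx=\int_c^\infty e^{-Q}M\phi\,dx .
\]
It thus suffices to show that $M\ge e^QX_+$ for $x\ge c$. Put $\bar x=\min\{x,\theta\}$ and $v=\bar x/c\in[1,T]$. We show that $M\ge(1+\log v)X_+$ and that $e^Q\le1+\log v$.

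\emph{Step 3: the bound on $M$.} We have $g(u)\ge1-u\ge r/(\theta u)$, so $M\ge0$. Moreover,
\[
g(u)\ge\int_0^1\min\{v,1/s\}\,ds-uv=1+\log v-uv .
\]
Using $v\le x/c$ and $T/\theta=1/c$, we obtain
\[
M\ge1+\log v-\frac{ux}c-\frac rc=X+\log v .
\]
Since $X\le1$, these two bounds give $M\ge(1+\log v)X_+$.

\emph{Step 4: the bound on $Q$.} The function $Q$ is largest at $\theta$, so $Q(x)\le Q(\bar x)$. Put $s=(\bar x+c)/2$ and $\tau=(\bar x-c)/s\in[0,2)$. Then
\[
Q(\bar x)=\tau s(\theta-s)\le\frac{9\tau}{16},\qquad
\log v=\log\frac{1+\tau/2}{1-\tau/2}\ge\tau+\frac{\tau^3}{12}.
\]
On $[0,16/9]$ we have $e^{9\tau/16}\le1+\tau$ by convexity, because $e<25/9$. On $[16/9,2]$ we have $e^{9\tau/16}\le e^{9/8}<3.1<1+\tau+\tau^3/12$. Hence $e^Q\le1+\log v$, which proves \eqref{eq:goal}.\hfill$\square$

\section{Proofs of Theorem \ref{thm:gauss} and Corollary \ref{cor:mix}}\label{app:gauss}

\emph{One deletion in one update.} Fix the earlier transcript and a record $z\ne0$. Let $J_0$ be the objective without this record, and for $s\in[0,1]$ put
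\[
J_s(f)=J_0(f)+sw\Ls(z^Tf),\qquad H_s=\nabla^2J_s\succeq mI .
\]
Let $\pi_s$ be the output density given by Lemma \ref{lem:density}, and let $\E_s$ denote expectation under it. With $t=z^Tf$,
\begin{equation}\label{eq:score}
\partial_s\log\pi_s(f)=\frac{w\,p(t)\,z^T\nabla J_s(f)}{\sigma^2}+w\Ls''(t)\,z^TH_s(f)^{-1}z .
\end{equation}

Fix $s$. Under $\pi_s$ the vector $\xi=\nabla J_s(f)/\sigma$ is standard normal. Write $z=\|z\|\mathbf e$ and $\xi=x\mathbf e+\xi_\perp$ with $\xi_\perp\perp\mathbf e$, and condition on $\xi_\perp$. Then $x$ is standard normal, and $f=(\nabla J_s)^{-1}(\sigma\xi)$ is a $C^1$ function of $x$. The margin satisfies
\[
t'(x)=\sigma\|z\|\,\mathbf e^TH_s^{-1}\mathbf e\in(0,\sigma/m].
\]
Define $u(x)=p(t(x))/\Gamma$. Then $r=-u'=\Ls''(t)t'/\Gamma\ge0$, and \eqref{eq:score} becomes
\[
\partial_s\log\pi_s=\frac{w\|z\|\Gamma}\sigma\,Y,\qquad Y=u(x)x+r(x).
\]
With $\Gamma$ as in \eqref{eq:mu} we have $u+\sqrt{\pi/2}\,r\le1$, which is condition (a) of Lemma \ref{lem:order}. For the logistic loss with $\sigma\le\frac32m$, take $\Gamma=1$. Then $r=u(1-u)t'\le\frac32u(1-u)$, which is condition (b). In either case, averaging over $\xi_\perp$ gives
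\[
\E_s(\pm Y-c)_+\le\phi(c)-c\bar\Phi(c)\qquad\text{for all }c\in\mathbb{R}.
\]

Let $\chi$ take values in $[0,1]$, and put $F(s)=\E_s\chi$. The densities are positive, so apart from the trivial cases $\chi=0$ and $\chi=1$ almost everywhere, $0<F<1$ on $[0,1]$. Since $|Y|\le|x|+1$, the integrals $\int|\partial_s\pi_s|\,df$ are bounded in $s$. By Fubini's theorem, $F$ is absolutely continuous with
\[
F'(s)=\frac{w\|z\|\Gamma}\sigma\,\E_s[\chi Y]\quad\text{for almost every }s.
\]
For every $c$,
\[
\pm\E_s[\chi Y]\le cF(s)+\E_s(\pm Y-c)_+\le cF(s)+\phi(c)-c\bar\Phi(c).
\]
Choose $c$ with $\bar\Phi(c)=F(s)$. The right side becomes $\phi(\Phi^{-1}(F(s)))$. Hence $|(\Phi^{-1}\circ F)'|\le w\Gamma/\sigma$ almost everywhere, and
\begin{equation}\label{eq:onestep}
|\Phi^{-1}(\E_1\chi)-\Phi^{-1}(\E_0\chi)|\le w\Gamma/\sigma .
\end{equation}

\emph{The whole transcript.} A change from $z$ to $\hat z$ can be made through the record $0$. Applying \eqref{eq:onestep} twice shows that the update is $(2w\Gamma/\sigma)$-GDP. Given the past, the updates of the other nodes are independent of it and have the same law under both datasets. The even iteration is post-processing. The composition theorem of \cite{drs} now proves Theorem \ref{thm:gauss}.

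\emph{Corollary \ref{cor:mix}.} Let $v$ have the stated gamma law and, given $v$, let $\epsilon\sim\mathcal N(0,vI)$. The density of $\epsilon$ is proportional to
\[
\int_0^\infty v^{-1/2}\exp\Big(-\frac{\alpha^2v}2-\frac{\|\epsilon\|^2}{2v}\Big)dv=\frac{\sqrt{2\pi}}\alpha\,e^{-\alpha\|\epsilon\|}.
\]
The variances are independent of the data. Conditionally on all of them, Theorem \ref{thm:gauss} gives $P_D(S)\le e^\varepsilon P_{\hat D}(S)+\delta_{\mu_i}(\varepsilon)$. Averaging proves the first claim. The second follows from $\Gamma/\sigma\le1/\sigma+\sqrt{\pi/2}\,c_1/m$, the identity $\E\sigma^{-2}=\alpha^2/(d-1)$, and Minkowski's inequality.\hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\emph{Part (a).} Let all records be $0$ except one at node $i$, which is $z$ under $D$ and $\hat z$ under $\hat D$. Take unit vectors with $\hat z\ne-z$, and put $f^\circ=-L(z+\hat z)$. Subtract $f^\circ$ from all iterates. The updates \eqref{eq:odd}--\eqref{eq:even} then become those with zero initial points, regularizer $\frac12\|f\|^2$, and loss $\Ls(z^Tf+z^Tf^\circ)$, or the same with $\hat z$.

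As $L\to\infty$, both $z^Tf^\circ$ and $\hat z^Tf^\circ$ tend to $-\infty$. By Assumption 1 and Lemma \ref{lem:density}, the joint densities of the odd iterates converge pointwise to those for the linear losses $-z^Tf$ and $-\hat z^Tf$. By Scheff\'e's lemma they converge in total variation.

For the linear loss, the optimality condition of \eqref{eq:odd} recovers $w_iz-\epsilon_i(k)$, $k=1,\dots,K$, from the transcript by a data-independent map. After division by $\sigma_i(k)$, these vectors are jointly normal with identity covariance. Their means under $D$ and $\hat D$ are at distance $w_i\|z-\hat z\|(\sum_k\sigma_i(k)^{-2})^{1/2}$, which tends to $\mu$ as $\hat z\to-z$. The quantity $\sup_S\{P_D(S)-e^\varepsilon P_{\hat D}(S)\}$ is continuous in total variation. It therefore exceeds $\delta$ when $\hat z$ is close to $-z$ and $L$ is large.

\emph{Part (b).} Put $\theta=\sigma/m$, $h=\sigma x_0z$ and $x=z^T(mf+h)/\sigma$, where $x_0$ is chosen below. Then
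\[
p(z^Tf)=u(x):=\frac1{1+e^{\theta(x-x_0)}} .
\]
By the optimality condition, $x-wu(x)/\sigma$ is standard normal, and it is increasing in $x$. The event $a\le x\le b$ thus has probability
\[
F(w)=\Phi\big(b-wu(b)/\sigma\big)-\Phi\big(a-wu(a)/\sigma\big),
\]
and $F(0)$ is its probability after deletion. If $(w/\sigma)$-GDP held along a sequence $w\downarrow0$, differentiation at $0$ would give
\begin{equ}\label{eq:necessary}
u(a)\phi(a)-u(b)\phi(b)\le\phi(\Phi^{-1}(F(0))).
\end{equation}
The right side equals $\min_c\{cF(0)+\phi(c)-c\bar\Phi(c)\}$. Taking $c=a$ bounds it by $\phi(a)-a\bar\Phi(b)$. So \eqref{eq:necessary} implies
\begin{equation}\label{eq:contra}
(1-u(a))\phi(a)+u(b)\phi(b)\ge a\bar\Phi(b).
\end{equation}
Choose $a=1/2$, $x_0=11/4$ and $b=7/2$. For $\theta\ge4$ we have $1-u(a)\le e^{-9}$ and $u(b)\le e^{-3}$. Also $\phi(a)=e^6\phi(b)$. The left side of \eqref{eq:contra} is at most $2e^{-3}\phi(b)<0.1\,\phi(b)$. Since $\bar\Phi(b)\ge b\phi(b)/(1+b^2)$, the right side exceeds $0.13\,\phi(b)$. This is a contradiction.

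For $(2w/\sigma)$-GDP, the right side of \eqref{eq:necessary} is doubled. Take $x_0=0$ and $a=-b$, with $b>0$ so small that $2\phi(\Phi^{-1}(F(0)))<\phi(b)$. The left side is $\phi(b)\tanh(\theta b/2)$, which violates the doubled bound for all large $\theta$.\hfill$\square$

\end{document}
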